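\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Lossless Negative Imaginary Lemma without Properness or Minimality, and a Distance Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a lossless negative imaginary lemma for descriptor realizations that need not be proper, controllable, observable or finite-dimensional. The transfer matrix is assumed to be square, real and meromorphic, and the pencil to be invertible at two real points $\pm\sigma$. These assumptions cover every square regular real descriptor system of finite order. First, lossless negative imaginary and lossless positive real matrices are linked by a transformation that admits double poles at zero and at infinity together. Second, under two symmetry conditions at $\pm\sigma$, the lossless negative imaginary property is shown to be equivalent to a pair of equations for an operator $0\le Q\le I$, to one scalar identity for two Gramians, and, in finite dimensions, to a linear matrix inequality. Third, the defects in the scalar identity and in the symmetry conditions are shown to bound the distance to the lossless negative imaginary class, measured on two discs around $\pm\sigma$. The constant depends only on the weight used in the Gramians, and the exponent $1/2$ of the scalar defect is optimal.
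\end{abstract}

\section{Introduction}

A lossless system stores all the energy supplied to it. If the supplied power is the product of input and output, its transfer matrix is lossless positive real \cite{AV}. An undamped structure with force inputs and colocated position outputs has instead a lossless negative imaginary transfer matrix. Negative imaginary systems were introduced in \cite{LP} and their lossless subclass in \cite{XPL}. Non-proper matrices were treated in \cite{LX}, and symmetric irrational negative imaginary matrices in \cite{FLN}.

The state-space test of \cite{XPL} excludes poles at zero. Liu and Chen \cite[Theorem 1]{LC} removed this restriction. They proved that a proper matrix with minimal realization $(A,B,C,D)$ is lossless negative imaginary if and only if $D=D^T$, $CB+(CB)^T=0$, and
\begin{equation}\label{eq:LC}
PA+A^TP=0,\qquad PB=A^TC^T
\end{equation}
for some $P\ge0$. They also noted that observability can be dropped. The continuous-time and discrete-time lemmas of the later article \cite{LJC} are again stated for minimal realizations. For descriptor systems, Xiong, Lanzon and Petersen gave necessary and sufficient conditions under minimality \cite{XLP16}, and sufficient conditions for the negative imaginary property without it \cite{XLP15}.

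The remaining hypotheses cannot simply be deleted. Hughes \cite{H} determined when the positive real equations are solvable for an arbitrary state-space realization. In the lossless case, solvability forces the external behavior to be controllable, so equations like \eqref{eq:LC} do not test the transfer matrix alone. In infinite dimensions, even minimal systems may require unbounded solutions \cite{AKP,AS}. Moreover, one of the two reductions to positive real matrices in \cite{LC} excludes poles at zero, and the other excludes poles at infinity.

This paper gives conditions that are necessary and sufficient in all these situations. They apply to any realization on Hilbert spaces of a square real meromorphic transfer matrix, provided that the pencil is invertible at two real points $\pm\sigma$. One of the conditions in Theorem~\ref{th:main} contains no unknown. It consists of two symmetry conditions at $\pm\sigma$ and a scalar identity. Theorem~\ref{th:dist} makes this test quantitative, with an optimal exponent, on two discs around $\pm\sigma$. The theorem of Liu and Chen is recovered in Corollary~\ref{co:standard}.

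Several tools are borrowed. Replacing a storage matrix by a Lagrangian subspace is the idea of van der Schaft and Mehrmann \cite{SM}. The subspace is constructed here by the Friedrichs completion argument. The encoding of a kernel inclusion by a semidefinite block is taken from Ramana \cite{R}. Moment tests for lossless matrices go back at least to \cite{BA}, and direct computations of the storage matrix of a lossless system appear in \cite{BPKB}.

Section~\ref{sec:pre} collects definitions and classical facts. Section~\ref{sec:relation} relates the two lossless classes. Section~\ref{sec:lemma} contains the main results, and Section~\ref{sec:conc} concludes.

\textit{Notation:} Hilbert spaces are real, and are complexified when $s$ is complex. $X^T$ is the transpose, $X^*$ the adjoint, $X^{-*}=(X^{-1})^*$, and $\|X\|$ the operator norm. The inequality $X\ge0$ includes $X=X^*$. The symmetric and skew parts of a real matrix are $(X\pm X^T)/2$. The unit vectors are $e_k$, and $J_n$ is the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere.

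\section{Preliminary results}\label{sec:pre}

A \emph{transfer matrix} is an $m\times m$ matrix $G(s)$, meromorphic on $\mathbb C$, with $G(\bar s)=\overline{G(s)}$. For a fixed $\sigma>0$ we use the variable
\begin{equation}\label{eq:z}
z=\frac{\sigma-s}{\sigma+s},\qquad s=\sigma\frac{1-z}{1+z},\qquad \sigma^2-s^2=\frac{4\sigma^2z}{(1+z)^2}.
\end{equation}
The half-plane $\mathrm{Re}[s]>0$ corresponds to $|z|<1$, the points $\sigma,-\sigma$ to $0,\infty$, and $s\mapsto-s$ to $z\mapsto1/z$.

\subsection{Lossless positive real transfer function matrices}

\begin{definition}
A transfer matrix $F$ is \emph{lossless positive real} (LPR) if it is analytic with $F(s)+F(s)^*\ge0$ in $\mathrm{Re}[s]>0$, and $F(s)=-F^T(-s)$.
\end{definition}

A rational $F$ is LPR if and only if $F(s)=-F^T(-s)$, its finite poles lie on the imaginary axis, and all its poles are simple with positive semidefinite Hermitian residues \cite[Section 2.7]{AV}. This includes a pole at infinity, whose residue is $\lim_{s\to\infty}F(s)/s$.

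The next two lemmas are classical facts about the trigonometric moment problem. The second is proved because the bound in it is needed later.

\begin{lemma}[Carath\'eodory--Toeplitz, see \cite{DFK}]\label{lem:CT}
Let $\Phi(z)=\Phi_0+\sum_{k\ge1}\gamma_kz^k$ have real $m\times m$ coefficients. Put $\gamma_0=\Phi_0+\Phi_0^T$ and $\gamma_{-k}=\gamma_k^T$. The series converges and satisfies $\Phi+\Phi^*\ge0$ in $|z|<1$ if and only if $[\gamma_{l-k}]_{k,l=0}^N\ge0$ for all $N$.
\end{lemma}

\begin{lemma}\label{lem:trunc}
Let $[g_{l-k}]_{k,l=0}^N\ge0$ and $\Xi=-\Xi^T$ be real. There is a rational LPR matrix which, as a function of $z$, equals
\[
\Xi+\tfrac12g_0+\sum_{k\ge1}\tilde g_kz^k\quad(|z|<1),\qquad
\Xi-\tfrac12g_0-\sum_{k\ge1}\tilde g_{-k}z^{-k}\quad(|z|>1),
\]
where $\tilde g_k=g_k$ for $|k|\le N$ and $\|\tilde g_k\|\le\|g_0\|$ for all $k$. Consequently, every LPR matrix is a pointwise limit of rational LPR matrices off the imaginary axis.
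\end{lemma}
\begin{proof}
Factor $g_{l-k}=X_k^TX_l$. The matrices $[X_0\ \cdots\ X_{N-1}]$ and $[X_1\ \cdots\ X_N]$ have the same Gram matrix, so $X_k=O^kX_0$ for some orthogonal $O$. Take $\Xi+\frac12X_0^T(I+zO)(I-zO)^{-1}X_0$, for which $\tilde g_k=X_0^TO^kX_0$.

For the last assertion, use Lemma~\ref{lem:CT}, take $g_k=\gamma_k$ and $\Xi=(\Phi_0-\Phi_0^T)/2$, and let $N\to\infty$. The coefficient bound gives convergence in $|z|<1$, and reflection gives it in $|z|>1$.
\end{proof}

\subsection{Lossless negative imaginary transfer function matrices}

For rational matrices we use the definition of \cite{LX}, in the equivalent form given by \cite[Lemma 3]{LC}.

\begin{definition}\label{def:LNI}
A rational transfer matrix $G$ is \emph{lossless negative imaginary} (LNI) if
\begin{enumerate}
\item $G(s)=G^T(-s)$, and all finite poles lie on the imaginary axis;
\item each pole $j\omega_0$ with $\omega_0>0$ is simple, and $\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)\ge0$;
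\item the limits $\lim_{s\to0}s^2G(s)$ and $-\lim_{s\to\infty}s^{-2}G(s)$ exist and are $\ge0$.
\end{enumerate}
An irrational transfer matrix is called LNI if, off the imaginary axis, it has no poles and is a pointwise limit of rational LNI matrices.
\end{definition}

The last clause admits convergent modal expansions, such as $s^{-1}\coth s=s^{-2}+\sum_{k\ge1}2/(s^2+k^2\pi^2)$ for a free rod. Lemma~\ref{lem:bridge} below gives an equivalent description without limits.

\subsection{Descriptor realizations}

\begin{definition}\label{def:real}
Let $\mathcal V,\mathcal H$ be Hilbert spaces. Let $E,A:\mathcal V\to\mathcal H$, $B:\R^m\to\mathcal H$ and $C:\mathcal V\to\R^m$ be bounded, and let $D\in\R^{m\times m}$. These operators form a \emph{realization at $\pm\sigma$} of a transfer matrix $G$ if $\sigma E-A$ and $\sigma E+A$ are boundedly invertible and
\[
G(s)=C(sE-A)^{-1}B+D\qquad\text{near }s=\sigma\text{ and near }s=-\sigma.
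\]
\end{definition}

If $\mathcal V=\mathcal H=\R^n$ and $\det(sE-A)\not\equiv0$, all but finitely many $\sigma>0$ are admissible. A closed unbounded $A$ with $\pm\sigma$ in its resolvent set is covered by taking for $\mathcal V$ its domain with the graph norm, and for $E$ the inclusion.

To a realization we attach the bounded operators
\begin{equation}\label{eq:TSH}
T=(\sigma E+A)(\sigma E-A)^{-1},\qquad
S=\frac\sigma2\big[(\sigma E-A)^{-1}+(\sigma E+A)^{-1}\big],\qquad H=CSAS.
\end{equation}
The operator $T$ is boundedly invertible on $\mathcal H$. For matrices with $E=I$, one has $S=(I-A^2/\sigma^2)^{-1}$, so $H$ tends as $\sigma\to\infty$ to the matrix $CA$ appearing in \eqref{eq:LC}. We also set
\begin{gather}
\gamma_k=HT^kB\quad(k\in\mathbb Z),\qquad
\mathcal D=\operatorname{span}\{T^kBv:k\in\mathbb Z,\ v\in\R^m\},\nonumber\\
\eta=\|G(\sigma)-G(-\sigma)^T\|+\sigma\|G'(\sigma)+G'(-\sigma)^T\|.\label{eq:eta}
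\end{gather}
Thus $\eta=0$ means that $G(s)-G^T(-s)$ and its derivative vanish at $\sigma$. These two $m\times m$ equalities will replace $D=D^T$ and $CB+(CB)^T=0$.

\section{Relationship between lossless positive real and lossless negative imaginary systems}\label{sec:relation}

Suppose that $\pm\sigma$ are not poles of $G$. Put
\[
M_1=\tfrac12[G(\sigma)+G(-\sigma)],\qquad M_0=\tfrac\sigma2[G(\sigma)-G(-\sigma)].
\]
Since $sM_1+M_0$ interpolates $sG(s)$ at $\pm\sigma$, the equation
\begin{equation}\label{eq:bridge}
sG(s)=(\sigma^2-s^2)F(s)+sM_1+M_0
\end{equation}
defines a transfer matrix $F$ that is analytic at $\pm\sigma$. Conversely, any such $F$ and any real $M_0,M_1$ arise in this way from the matrix $G$ defined by \eqref{eq:bridge}. Note the decomposition into skew and symmetric parts
\begin{equation}\label{eq:M}
G(\sigma)-G(-\sigma)^T=(M_1-M_1^T)+(M_0+M_0^T)/\sigma.
\end{equation}

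\begin{lemma}\label{lem:bridge}
Let $G$ be a transfer matrix without poles at $\pm\sigma$. Then $G$ is LNI if and only if $G(\sigma)=G(-\sigma)^T$ and the matrix $F$ in \eqref{eq:bridge} is LPR.
\end{lemma}
\begin{proof}
Both statements imply $G(\sigma)=G(-\sigma)^T$. By \eqref{eq:M} we may therefore assume $M_1=M_1^T$ and $M_0=-M_0^T$. Then
\[
s[G(s)-G^T(-s)]=(\sigma^2-s^2)[F(s)+F^T(-s)],
\]
so the two reflection identities are equivalent.

Suppose that $G$, or equivalently $F$, is rational. By \eqref{eq:bridge}, $F$ and $G$ have the same poles with the same orders in $\mathbb C\setminus\{0\}$. For $\omega_0>0$,
\begin{gather*}
\omega_0\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)=(\sigma^2+\omega_0^2)\lim_{s\to j\omega_0}(s-j\omega_0)F(s),\\
\lim_{s\to0}s^2G(s)=\sigma^2\lim_{s\to0}sF(s),\qquad
-\lim_{s\to\infty}s^{-2}G(s)=\lim_{s\to\infty}s^{-1}F(s).
\end{gather*}
In each equality, one side exists exactly when the other does. The residues of $F$ at $\pm j\omega_0$ are complex conjugates. Hence Definition~\ref{def:LNI} is equivalent to the residue description of rational LPR matrices.

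Now let $G$ be irrational.

(Necessity) Let rational LNI matrices $G_i$ converge to $G$. The associated $F_i$ are LPR, and they converge to $F$ off the imaginary axis, except possibly at $\pm\sigma$. The matrix $F$ is analytic off that axis, so it is LPR by continuity.

(Sufficiency) By Lemma~\ref{lem:trunc}, there are rational LPR matrices $F_i\to F$. Insert them in \eqref{eq:bridge} with the same $M_0,M_1$. This gives rational LNI matrices converging to $G$ off the imaginary axis.
\end{proof}

\begin{example}\label{ex:both}
The function $G(s)=s^{-2}-s^2$ has double poles at zero and infinity, so neither Lemma 7 nor Lemma 8 of \cite{LC} applies. With $\sigma=1$ one finds $M_0=M_1=0$ and $F(s)=s+1/s$, which is LPR.
\end{example}

The next lemma computes $F$ from a realization. Write $\Phi(z)=\frac12\sigma^3F(s)$.

\begin{lemma}\label{lem:exp}
For any realization at $\pm\sigma$, there is a real matrix $\Phi_c$ with $\|\Phi_c+\Phi_c^T\|\le\sigma^2\eta/4$ such that
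\begin{equation}\label{eq:exp}
\Phi(z)=\begin{cases}
\Phi_c+\frac12\gamma_0+\sum_{k\ge1}\gamma_kz^k&\text{near }z=0,\\[2pt]
\Phi_c-\frac12\gamma_0-\sum_{k\ge1}\gamma_{-k}z^{-k}&\text{near }z=\infty.
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Let $U=\sigma E-A$, $C_0=CU^{-1}$ and $C_1=\frac18\sigma^2C_0(T-T^{-1})$. From $AU^{-1}=\frac12(T-I)$ and $S=\frac\sigma2U^{-1}(I+T^{-1})$ we get $H=C_1(I+T^{-1})$.

Since $(1+z)(sE-A)=(I-zT)U$, we have $G=D+(1+z)C_0(I-zT)^{-1}B$ near $z=0$ and $z=\infty$. In particular, $G(\sigma)=D+C_0B$ and $G(-\sigma)=D-C_0T^{-1}B$. Therefore
\begin{align*}
sG(s)-sM_1-M_0&=\sigma C_0\Big[(1-z)(I-zT)^{-1}-\frac{I+zT^{-1}}{1+z}\Big]B\\
&=\frac{\sigma z}{1+z}\,C_0(T-T^{-1})(I-zT)^{-1}B.
\end{align*}
By \eqref{eq:z}, $\Phi(z)=(1+z)C_1(I-zT)^{-1}B$. Expanding at $0$ and $\infty$ gives \eqref{eq:exp} with $\Phi_c=\frac12C_1(I-T^{-1})B$.

Differentiating \eqref{eq:bridge} gives $F(\pm\sigma)=-\frac12G'(\pm\sigma)-M_0/(2\sigma^2)$. With \eqref{eq:M}, this yields $\|F(\sigma)+F(-\sigma)^T\|\le\eta/(2\sigma)$. The stated bound follows because $\Phi_c+\Phi_c^T$ is the symmetric part of $\Phi(0)+\Phi(\infty)^T$.
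\end{proof}

\begin{lemma}\label{lem:toep}
For any realization at $\pm\sigma$, the matrix $G$ is LNI if and only if $\eta=0$ and
\begin{equation}\label{eq:toep}
[HT^{l-k}B]_{k,l=0}^N\ge0\qquad\text{for all }N\ge0.
\end{equation}
\end{lemma}
\begin{proof}
(Necessity) The identity $G(s)=G^T(-s)$ gives $\eta=0$. By Lemma~\ref{lem:bridge}, $F$ is LPR, so $\Phi(z)=-\Phi^T(1/z)$. Then \eqref{eq:exp} gives $\gamma_{-k}=\gamma_k^T$ and $\gamma_0=\Phi(0)-\Phi(\infty)=\Phi(0)+\Phi(0)^T$. Lemma~\ref{lem:CT} gives \eqref{eq:toep}.

(Sufficiency) Since $\eta=0$, the matrix $\Phi_c$ is skew. By \eqref{eq:toep}, $\gamma_{-k}=\gamma_k^T$ for all $k$. Hence $\Phi(z)=-\Phi^T(1/z)$ near $0$, and $F(s)=-F^T(-s)$ everywhere by the identity theorem. By Lemma~\ref{lem:CT}, the Taylor series of $\Phi$ converges in $|z|<1$ and has nonnegative Hermitian part. It represents the meromorphic matrix $\Phi$ there. Thus $F$ is LPR, and Lemma~\ref{lem:bridge} applies.
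\end{proof}

\section{Lossless negative imaginary lemma in state-space conditions}\label{sec:lemma}

\subsection{The general lemma}

Let $r$ be the larger of the spectral radii of $T$ and $T^{-1}$. Fix $\theta\in(0,1)$ with $\theta r^2<1$. For a matrix pencil whose eigenvalues are all imaginary or infinite, $r=1$ and every $\theta\in(0,1)$ is allowed. With $w_k=(1-\theta)\theta^k$, define
\[
W_c=\sum_{k\ge0}w_kT^kBB^*(T^*)^k,\qquad W_o=\sum_{k\ge0}w_k(T^{-*})^kH^*HT^{-k}.
\]
These Gramians are of trace class. They are the unique bounded solutions of
\[
W_c=\theta TW_cT^*+(1-\theta)BB^*,\qquad W_o=\theta T^{-*}W_oT^{-1}+(1-\theta)H^*H.
\]
Finally, put
\begin{equation}\label{eq:delta}
\nu=\tr\big[(W_c^{1/2}W_oW_c^{1/2})^{1/2}\big],\qquad\delta=\nu-\tr(HB).
\end{equation}

\begin{theorem}\label{th:main}
Let $(E,A,B,C,D)$ be any realization at $\pm\sigma$ of a transfer matrix $G$. Let $T,H,\eta,\delta$ be given by \eqref{eq:TSH}, \eqref{eq:eta} and \eqref{eq:delta}. Then $\delta\ge0$, and the following statements are equivalent.
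\begin{enumerate}
\item[(a)] $G$ is LNI.
\item[(b)] $\eta=0$, and there is an operator $Q$ on $\mathcal H$ such that
\begin{equation}\label{eq:Q}
0\le Q\le I,\qquad QT(I-Q)=(I-Q)T^{-*}Q,\qquad QB=(I-Q)H^*.
\end{equation}
\item[(c)] $\eta=0$ and $\delta=0$.
\end{enumerate}
If $\mathcal V=\mathcal H=\R^n$, they are also equivalent to the following linear matrix inequality condition.
\begin{enumerate}
\item[(d)] $\eta=0$, and there are $P,Y,Z\in\R^{n\times n}$ and $\tau\in\R$ such that
\begin{equation}\label{eq:LMI}
P\ge0,\quad YB=0,\quad T^TPT-P=Z+Z^T,\quad
\begin{pmatrix}Y&\Psi^T\\ \Psi&\tau I\end{pmatrix}\ge0,\quad\text{where }
\Psi=\begin{pmatrix}YT\\Z\\B^TP-H\end{pmatrix}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:toep}, it suffices to show that \eqref{eq:toep} is equivalent to the solvability of \eqref{eq:Q}, to $\delta=0$, and, in finite dimensions, to the solvability of \eqref{eq:LMI}.

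\emph{Step 1: \eqref{eq:Q} implies \eqref{eq:toep}.} Consider the subspace
\[
\mathcal L_Q=\{((I-Q)h,Qh):h\in\mathcal H\}=\{(x,p):Qx=(I-Q)p\}.
\]
The two descriptions agree, as one sees by taking $h=x+p$. The equations in \eqref{eq:Q} say that $\mathcal L_Q$ is invariant under $\diag(T,T^{-*})$ and contains $(Bv,H^*v)$ for every $v$. Hence there are $X_k:\R^m\to\mathcal H$, $k\ge0$, with $T^kB=(I-Q)X_k$ and $(T^{-*})^kH^*=QX_k$. Thus
\[
HT^{l-k}B=X_k^*Q(I-Q)X_l,
\]
and \eqref{eq:toep} follows from $Q(I-Q)\ge0$.

\emph{Step 2: \eqref{eq:toep} implies \eqref{eq:Q}.} For finite sums $x=\sum_kT^kBu_k$ and $y=\sum_lT^lBv_l$ in $\mathcal D$, set
\[
q(x,y)=\sum_{k,l}u_k^T\gamma_{l-k}v_l=\sum_ku_k^THT^{-k}y.
\]
By \eqref{eq:toep} and a shift of indices, this expression is symmetric and nonnegative in the coefficient sequences. It depends on $(v_l)$ only through $y$. By symmetry, it depends on $(u_k)$ only through $x$. So $q$ is a well-defined nonnegative symmetric form on $\mathcal D$, and
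\begin{equation}\label{eq:q}
q(Tx,Ty)=q(x,y),\qquad q(Bv,y)=v^THy.
\end{equation}

Let $\mathcal K$ be the completion of $\mathcal D$ in the inner product $\langle x,y\rangle+q(x,y)$. The inclusion of $\mathcal D$ in $\mathcal H$ extends to a contraction $\Lambda:\mathcal K\to\mathcal H$. Put
\[
Q=I-\Lambda\Lambda^*,\qquad\Pi=I-\Lambda^*\Lambda.
\]
Then $0\le Q\le I$, $Q\Lambda=\Lambda\Pi$, and $\langle\Pi x,y\rangle_{\mathcal K}=q(x,y)$ on $\mathcal D$.

The operator $T$ maps $\mathcal D$ onto itself. By \eqref{eq:q}, both $T$ and $T^{-1}$ are bounded in the norm of $\mathcal K$. Hence $T$ extends to a boundedly invertible $\tilde T$ on $\mathcal K$, with $\Lambda\tilde T^{\pm1}=T^{\pm1}\Lambda$. Let $\tilde B$ be $B$ regarded as a map into $\mathcal K$. By density, \eqref{eq:q} becomes $\Pi\tilde T=\tilde T^{-*}\Pi$ and $\Pi\tilde B=\Lambda^*H^*$. Consequently,
\begin{align*}
QT(I-Q)&=Q\Lambda\tilde T\Lambda^*=\Lambda\Pi\tilde T\Lambda^*=\Lambda\tilde T^{-*}\Pi\Lambda^*
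=\Lambda\tilde T^{-*}\Lambda^*Q=(I-Q)T^{-*}Q,\\
QB&=Q\Lambda\tilde B=\Lambda\Pi\tilde B=(I-Q)H^*.
\end{align*}

\emph{Step 3: the scalar identity.} Let $\ell^2$ be the space of square summable sequences $(u_k)_{k\ge0}$ in $\R^m$. Define
\[
\mathcal Cu=\sum_{k\ge0}\sqrt{w_k}\,T^kBu_k,\qquad \mathcal Ox=\big(\sqrt{w_k}\,HT^{-k}x\big)_{k\ge0}.
\]
Since $\theta r^2<1$ and $m$ is finite, $\mathcal C:\ell^2\to\mathcal H$ and $\mathcal O:\mathcal H\to\ell^2$ are Hilbert--Schmidt. Also $W_c=\mathcal C\mathcal C^*$ and $W_o=\mathcal O^*\mathcal O$. The operator $\Gamma=\mathcal O\mathcal C$ is of trace class, with blocks $\sqrt{w_kw_l}\,\gamma_{l-k}$. Thus $\tr\Gamma=\tr(HB)$, and \eqref{eq:toep} is equivalent to $\Gamma\ge0$.

Take a singular value decomposition $\Gamma=\sum_i\mu_i\langle\cdot,a_i\rangle b_i$, with $\mu_i>0$ and orthonormal families $(a_i)$, $(b_i)$. For $X=\mathcal OW_c^{1/2}$ we have $XX^*=\Gamma\Gamma^*$ and $X^*X=W_c^{1/2}W_oW_c^{1/2}$. Hence $\nu=\sum_i\mu_i$, and
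\begin{equation}\label{eq:svd}
\delta=\sum_i\mu_i\big(1-\langle a_i,b_i\rangle\big)=\tfrac12\sum_i\mu_i\|a_i-b_i\|^2.
\end{equation}
So $0\le\delta\le2\nu$. Moreover, $\delta=0$ exactly when $a_i=b_i$ for all $i$, that is, when $\Gamma\ge0$.

\emph{Step 4: the linear matrix inequality.} Suppose that \eqref{eq:LMI} holds. The block inequality gives $\ker Y\subset\ker\Psi$. Hence $\ker Y$ is $T$-invariant, and $T\ker Y=\ker Y$ by dimension. It contains $\ran B$, and so it contains $\mathcal D$. For $x,y\in\ker Y$ we have $Zx=Zy=0$, so $(Tx)^TP(Ty)=x^TPy$. We also have $Hy=B^TPy$. Therefore
\[
HT^{l-k}B=B^TPT^{l-k}B=(T^kB)^TP(T^lB),
\]
which proves \eqref{eq:toep}.

Conversely, assume \eqref{eq:toep}. Let $Y$ be the orthogonal projection onto $\mathcal D^\perp$, and define $P\ge0$ by $x^TPy=q((I-Y)x,(I-Y)y)$. By \eqref{eq:q}, the matrix $R=T^TPT-P$ satisfies $(I-Y)R(I-Y)=0$. Hence $R=Z+Z^T$ with $Z=(I-\frac12Y)RY$. All three blocks of $\Psi$ vanish on $\mathcal D$, so $\Psi=\Psi Y$ and $\Psi^T\Psi\le\|\Psi\|^2Y$. A Schur complement shows that \eqref{eq:LMI} holds for any $\tau>\|\Psi\|^2$.
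\end{proof}

\begin{remark}
Theorem~\ref{th:main} tests the transfer matrix, and places no stability restriction on hidden modes. Condition (c) needs only two linear Stein equations and a singular value sum. It involves no reduction to a minimal realization.
\end{remark}

\subsection{Finite-dimensional realizations}

If $I-Q$ is boundedly invertible, then $\mathcal L_Q$ is the graph of $P=Q(I-Q)^{-1}$, and \eqref{eq:Q} reads $P\ge0$, $T^*PT=P$, $PB=H^*$. With $U=\sigma E-A$ we have $U^*(T^*PT-P)U=2\sigma(E^*PA+A^*PE)$. So these conditions are
\begin{equation}\label{eq:P}
P\ge0,\qquad E^*PA+A^*PE=0,\qquad PB=H^*.
\end{equation}
The next result determines when this simpler form is available. For $E=I$, the criterion is in essence the lossless case of \cite[Theorem 13 and Remark 8]{H}.

\begin{theorem}\label{th:P}
Let $G$ be LNI, with a realization at $\pm\sigma$ on $\mathcal V=\mathcal H=\R^n$. Put $\mathcal N=\bigcap_{k\in\mathbb Z}\ker HT^k$. Then \eqref{eq:P} is solvable if and only if $\mathcal D+\mathcal N=\R^n$. If $\mathcal D=\R^n$, the solution is unique and equals
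\[
P=W_c^{-1/2}\big(W_c^{1/2}W_oW_c^{1/2}\big)^{1/2}W_c^{-1/2}.
\]
\end{theorem}
\begin{proof}
(Necessity) A solution satisfies $PT^kB=(HT^{-k})^T$ for all $k$, so $\mathcal N^\perp=P\mathcal D$. If $x\in\mathcal D$ and $Px\perp\mathcal D$, then $x^TPx=0$, and hence $Px=0$. Thus $\mathcal D^\perp\cap\mathcal N^\perp=\{0\}$.

(Sufficiency) The form $q$ of Step 2 satisfies $q(x,y)=0$ for $y\in\mathcal D\cap\mathcal N$. Hence
\[
(x+x')^TP(y+y')=q(x,y)\qquad(x,y\in\mathcal D,\ x',y'\in\mathcal N)
\]
defines a matrix $P\ge0$. Since $T\mathcal N=\mathcal N$ and $H\mathcal N=0$, \eqref{eq:q} gives $T^TPT=P$ and $B^TP=H$.

Finally, $PT^kB=(HT^{-k})^T$ implies $PW_cP=W_o$. If $\mathcal D=\R^n$, then $W_c>0$, because $T^{-1}$ is a polynomial in $T$. So $W_c^{1/2}PW_c^{1/2}$ is the nonnegative square root of $W_c^{1/2}W_oW_c^{1/2}$.
\end{proof}

For standard systems, the parameter $\sigma$ can be eliminated.

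\begin{corollary}\label{co:standard}
Let $G(s)=C(sI-A)^{-1}B+D$ be square, with arbitrary real matrices and $A\in\R^{n\times n}$. Then $G$ is LNI if and only if $D=D^T$, $CB+(CB)^T=0$, and some $Q$ satisfies
\begin{equation}\label{eq:Q0}
0\le Q\le I,\qquad QA(I-Q)+(I-Q)A^TQ=0,\qquad QB=(I-Q)A^TC^T.
\end{equation}
If $G$ is LNI and $(A,B)$ is controllable, one can take $Q<I$. For $Q<I$, \eqref{eq:Q0} is \eqref{eq:LC} with $P=Q(I-Q)^{-1}$.
\end{corollary}
\begin{proof}
The subspaces $\mathcal L_Q$ with $0\le Q\le I$ are exactly the $n$-dimensional subspaces of $\R^{2n}$ on which the form $((x,p),(x',p'))\mapsto p^Tx'$ is symmetric and nonnegative. Indeed, on such a subspace the map $(x,p)\mapsto h=x+p$ is injective, hence bijective. Writing $p=Qh$, the conditions on the form become $Q=Q^T$ and $Q-Q^2\ge0$.

Choose an admissible $\sigma$ and let $\mathbf A=\diag(A,-A^T)$. Then $\diag(T,T^{-*})=(\sigma I+\mathbf A)(\sigma I-\mathbf A)^{-1}$ has the same invariant subspaces as $\mathbf A$. The middle equation of \eqref{eq:Q0} says that $\mathcal L_Q$ is $\mathbf A$-invariant.

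Any $\mathbf A$-invariant subspace is mapped onto itself by $(I-\mathbf A^2/\sigma^2)^{-1}=\diag(S,S^T)$. Since $H=CAS^2$, it contains all pairs $(Bv,H^Tv)$ if and only if it contains all pairs $(S^{-1}Bv,S^TA^TC^Tv)$. The map $\diag(S,S^{-*})$ sends the latter pairs to $(Bv,A^TC^Tv)$. It also commutes with $\mathbf A$, preserves the form, and sends graphs to graphs. Thus \eqref{eq:Q} is solvable if and only if \eqref{eq:Q0} is, and the same holds with the restriction $Q<I$.

Suppose that \eqref{eq:Q0} holds. Symmetry of the form gives $CA^{k+1}B=(-1)^k(CA^{k+1}B)^T$ for $k\ge0$. Hence
\[
G(s)-G^T(-s)=D-D^T+\frac{CB+(CB)^T}{s}.
\]
So $\eta=0$ if and only if both coefficients vanish. The assertions now follow from Theorems~\ref{th:main} and~\ref{th:P}, since $\mathcal D$ is the controllable subspace of $(A,B)$.
\end{proof}

The next three examples lie outside the scope of \cite[Theorem 1]{LC}, each for a different reason.

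\begin{example}[Non-minimal]
Let $A=J_4$, $B=e_3$, $C=e_2^T$ and $D=0$, so that $G(s)=1/s^2$. Here $\mathcal N=\operatorname{span}\{e_1,e_2\}$ and $\mathcal D=\operatorname{span}\{e_1,e_2,e_3\}$, so \eqref{eq:LC} has no solution $P\ge0$. Transposing the realization does not help, since it only reverses the order of the coordinates. However, $Q=\diag(0,0,\frac12,1)$ solves \eqref{eq:Q0}.
\end{example}

\begin{example}[Non-proper]
The function of Example~\ref{ex:both} is realized by $E=\diag(I_2,J_3)$, $A=\diag(J_2,I_3)$, $B=e_2+e_5$, $C=(e_1+e_3)^T$ and $D=0$. For $\sigma=1$ we get $\eta=0$, $S=\diag(I_2,-J_3)$ and $H=(e_2+e_5)^T$. The matrix $P=\diag(0,1,0,0,1)$ solves \eqref{eq:P}.
\end{example}

\begin{example}[Infinite-dimensional]
On $\mathcal H=\bigoplus_{k\ge1}\R^2$, let $A$, $B$ and $C$ have the blocks
\[
A_k=\begin{pmatrix}0&k\\-k&0\end{pmatrix},\qquad B_k=4^{-k}e_2,\qquad C_k=2^{-k}k^{-1}e_1^T.
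\]
Let $E$ be the inclusion of the domain of $A$, and $D=0$. Then $G(s)=\sum_k8^{-k}/(s^2+k^2)$, and every mode is controllable and observable. For $\sigma=1$, the operator $T$ is orthogonal and its blocks have disjoint spectra. Also $H_k^T=p_kB_k$ with $p_k=2^k(1+k^2)^{-2}$. A bounded solution of \eqref{eq:P} would commute with $T$. It would thus be block diagonal with $P_ke_2=p_ke_2$, which is impossible since $p_k\to\infty$. However, $Q=\bigoplus_kp_k(1+p_k)^{-1}I_2$ solves \eqref{eq:Q}.
\end{example}

\subsection{Distance to the lossless negative imaginary class}

We return to general realizations and show that condition (c) is stable. Since LNI matrices have their poles on the imaginary axis, the distance is measured away from it. Let $\Omega$ be the union of the two closed discs in the $s$-plane given by $|z|\le\theta^{3/2}$ and $|z|\ge\theta^{-3/2}$. They contain $\sigma$ and $-\sigma$, respectively. Put
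\[
d(G)=\inf\Big\{\sup_{s\in\Omega}\|G(s)-\tilde G(s)\|:\ \tilde G\text{ is rational and LNI}\Big\}.
\]

\begin{theorem}\label{th:dist}
For each $\theta\in(0,1)$ there is a constant $c_\theta$, depending only on $\theta$, such that
\begin{equation}\label{eq:dist}
d(G)\le c_\theta\big(\eta+\sigma^{-2}\sqrt{\nu\delta}\,\big)
\end{equation}
for every transfer matrix $G$ and every realization at $\pm\sigma$ with $\theta r^2<1$.

The exponent $1/2$ of $\delta$ cannot be increased. For all $\sigma$ and $\theta$, there are scalar systems $G_t$ of order six for which, as $t\to0$, one has $\eta=0$, $\nu=O(1)$, $\delta=O(t^2)$ and $d(G_t)\ge c|t|$ with $c>0$.
\end{theorem}
\begin{proof}
(Upper bound) Write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $\theta$. We use the notation of Step 3, and put $|\Gamma|=\sum_i\mu_i\langle\cdot,a_i\rangle a_i$. The operator norm is at most the Hilbert--Schmidt norm, so \eqref{eq:svd} gives
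\[
\big\|\Gamma-|\Gamma|\big\|^2\le\sum_i\mu_i^2\|a_i-b_i\|^2\le2\nu\delta.
\]
Hence $\|\Gamma-\Gamma^*\|\le2\sqrt{2\nu\delta}$. Also $\|\Gamma\|\le\nu$. Put $\hat\gamma_k=\frac12(\gamma_k+\gamma_{-k}^T)$. The first block row and column of $\Gamma$ and of $\Gamma-\Gamma^*$ yield
\begin{equation}\label{eq:coef}
\|\gamma_k\|\lesssim\nu\,\theta^{-|k|/2},\qquad\|\gamma_k-\hat\gamma_k\|\lesssim\sqrt{\nu\delta}\,\theta^{-|k|/2}\qquad(k\in\mathbb Z).
\end{equation}
In particular, the expansions \eqref{eq:exp} hold on the two discs of $\Omega$, and $G$ has no poles there.

For $u\in\ell^2$, the inequality $\alpha\beta\ge-\frac14(\alpha-\beta)^2$ and \eqref{eq:svd} give
\[
\langle\Gamma u,u\rangle=\sum_i\mu_i\langle u,a_i\rangle\langle u,b_i\rangle\ge-\tfrac12\delta\|u\|^2.
\]
Fix $N\ge0$ and let $\varepsilon=\delta/(2w_N)$. Since the weights decrease, it follows that $[\hat\gamma_{l-k}]_{k,l=0}^N+\varepsilon I\ge0$. Apply Lemma~\ref{lem:trunc} with $g_0=\hat\gamma_0+\varepsilon I$, with $g_k=\hat\gamma_k$ for $0<|k|\le N$, and with $\Xi$ the skew part of $\Phi_c$. Call the resulting function $\tilde\Phi(z)$. On $\Omega$,
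\begin{align}
\|\Phi-\tilde\Phi\|&\le\|\Phi_c-\Xi\|+\tfrac12\|\gamma_0-g_0\|+\sum_{k\ne0}\|\gamma_k-\tilde g_k\|\,\theta^{3|k|/2}\nonumber\\
&\lesssim\sigma^2\eta+\sqrt{\nu\delta}+\delta\theta^{-N}+\nu\theta^N.\label{eq:err}
\end{align}
Here Lemma~\ref{lem:exp} bounds the first term, and the second estimate in \eqref{eq:coef} is used for $|k|\le N$. For $|k|>N$ we use the first estimate together with $\|\tilde g_k\|\le\|g_0\|\lesssim\nu+\varepsilon$.

Let $\tilde M_1$ be the symmetric part of $M_1$, and $\tilde M_0$ the skew part of $M_0$. Define $\tilde G$ by \eqref{eq:bridge} from $\tilde F=2\sigma^{-3}\tilde\Phi$, $\tilde M_1$ and $\tilde M_0$. By Lemma~\ref{lem:bridge}, $\tilde G$ is rational and LNI. Moreover,
\[
G-\tilde G=\frac{8z}{\sigma^2(1-z^2)}(\Phi-\tilde\Phi)+(M_1-\tilde M_1)+\frac{1+z}{1-z}\,\frac{M_0-\tilde M_0}{\sigma}.
\]
The functions $z/(1-z^2)$ and $(1+z)/(1-z)$ are bounded on $\Omega$ in terms of $\theta$. By \eqref{eq:M} and \eqref{eq:err},
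\[
d(G)\lesssim\eta+\sigma^{-2}\big(\sqrt{\nu\delta}+\delta\theta^{-N}+\nu\theta^N\big).
\]
If $\delta=0$, let $N\to\infty$. Otherwise $0<\delta\le2\nu$, and we choose $N\ge0$ with $\theta^{N+1}<\sqrt{\delta/(2\nu)}\le\theta^N$. In both cases \eqref{eq:dist} follows.

(Optimality) Let $G_t=G_0+tf$, where
\[
G_0(s)=\sum_{k=1}^3\frac1{s^2+k^2},\qquad f(s)=\frac{s(s^2-\sigma^2)^2}{(s^2+1)(s^2+4)(s^2+9)}.
\]
Then $G_t(s)-G_t(-s)=2tf(s)$ has a double zero at $\sigma$, so $\eta=0$. Scalar LNI functions are even, and $\Omega=-\Omega$. Hence $d(G_t)\ge|t|\max_\Omega|f|$.

Take a minimal realization $(A,B,C,0)$ of $G_0$, with $E=I_6$. By controllability, $f=C'(sI-A)^{-1}B$ for some row $C'$. By observability, $C'=C\varphi(A)$ for some polynomial $\varphi$. Realize $G_t$ with the output row $C(I+t\varphi(A))$. The operator of Step 3 is then
\[
\Gamma_t=\mathcal O(I+t\varphi(A))\mathcal C,
\]
where $\mathcal O$ and $\mathcal C$ belong to $G_0$. Minimality and the invertibility of $SAS$ show that $\mathcal C$ is onto and $\mathcal O$ is injective. Since $\Gamma_0\ge0$, we have $\ran\mathcal O=\ran\Gamma_0=(\ker\mathcal C)^\perp$. Every $\Gamma_t$ maps this six-dimensional space into itself and vanishes on its orthogonal complement, and $\Gamma_0$ is positive definite on it.

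Therefore $\nu(t)=\tr[(\Gamma_t^*\Gamma_t)^{1/2}]$ and $\delta(t)$ are smooth near $t=0$. Since $\delta(t)\ge0$ and $\delta(0)=0$, we obtain $\delta(t)=O(t^2)$.
\end{proof}

\begin{remark}
For fixed $\theta$, the constant in \eqref{eq:dist} is independent of the state dimension and of $m$. The numbers $\eta$, $\nu$ and $\delta$ depend on the realization only through $G$, since the $\gamma_k$ are determined by \eqref{eq:exp}. The theorem does not assert that the approximant has the same order as $G$.
\end{remark}

\section{Conclusions}\label{sec:conc}

The lossless negative imaginary lemma has been extended to all Hilbert space descriptor realizations of square real meromorphic transfer matrices whose pencil is invertible at $\pm\sigma$. The storage matrix is replaced by an operator $0\le Q\le I$, which exists even when no bounded storage operator does. Given two symmetry conditions, the property is also equivalent to one scalar Gramian identity and, in finite dimensions, to a linear matrix inequality. The defects in the symmetry conditions and in the scalar identity control the distance to the lossless negative imaginary class near $\pm\sigma$, with the optimal exponent $1/2$ for the scalar defect.

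\end{document}
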